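\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{The exact monotonicity threshold and the number of peaks of the Poisson distribution of order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability mass function (pmf) of the Poisson distribution of order $k\ge2$ is known to decrease for all $n\ge k$ when the rate parameter $\lambda$ is small enough.
We prove that it decreases strictly for all $n\ge k$ if and only if its value at $k+1$ exceeds its value at $k+2$, and that the corresponding threshold for $\lambda$ lies between $9/(4k-1)$ and $9.05/(4k-1)$.
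This settles two conjectures of Mane.
Our main result is more general and holds for every $\lambda>0$: the pmf is unimodal on each of the ranges $k+1\le n\le 2k+1$ and $n\ge 2k+1$.
Hence it has at most four peaks, a number which is attained, at a suitable $\lambda$, for all large $k$.
We also prove the conjecture that a nonzero mode is at least $\lfloor\mu\rfloor-k$, where $\mu$ is the mean.
\end{abstract}

\end{frontmatter}

\section{\label{sec:intro}Introduction}
The sum of a Poisson number of independent terms, each uniform on $\{1,\dots,k\}$, has a compound Poisson distribution \cite{Adelson} of the following form (see, e.g., \cite{KP}).
\begin{definition}
Let $k$ be a positive integer and let $\lambda>0$. The Poisson distribution of order $k$ with rate parameter $\lambda$ has the probability mass function (pmf)
\begin{equation}
f_k(n;\lambda)=e^{-k\lambda}\sum_{n_1+2n_2+\dots+kn_k=n}\frac{\lambda^{n_1+\dots+n_k}}{n_1!\cdots n_k!}\,,\qquad n\ge0\,.
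\end{equation}
\end{definition}
\noindent
The case $k=1$ is the ordinary Poisson distribution, and we assume $k\ge2$ throughout.
The pmf always increases on $1\le n\le k$ (Lemma 1 in \cite{KP}).
Hansen's criterion \cite{Hansen} shows that it is log-concave for $\lambda\ge2$, but for smaller $\lambda$ its shape can be complicated.
Mane \cite{ManeStructure} found numerically that it has up to four peaks, with up to two of them in the range $n>k$, and asked why there are not more.

In \cite{ManeProofs}, Mane proved that the pmf decreases for all $n\ge k$ if $\lambda$ is small. The bound on $\lambda$ given there is at most $k!/(2k)^k$.
It was also suggested that the true threshold is the root of the equation $f_k(k+1;\lambda)=f_k(k+2;\lambda)$.
The sequel \cite{ManeConvex} states this as Conjecture 4.3, proves the necessary condition $\lambda<4/(k+1)$, and proposes the sufficient condition $\lambda<9/(4k-1)$ as Conjecture 5.1.

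We prove both conjectures, and we remove the restriction to small $\lambda$.
Our main result, Theorem \ref{thm:main}, shows that for every $\lambda>0$ the pmf is unimodal on $k+1\le n\le2k+1$ and on $n\ge2k+1$.
This yields a necessary and sufficient condition for the pmf to decrease from any given point $m\ge k$ onwards, and it shows that there are at most four peaks.
The method is to regard the difference of two consecutive probabilities as a function of $\lambda$.
For $n>k$ each difference has a single positive root, and a differential equation in $\lambda$ allows us to put these roots in order.

Our second result concerns the mode. Let $\mu$ denote the mean.
Georghiou, Philippou and Saghafi \cite{GPS} proved that a mode lies between $\lfloor\mu\rfloor-k(k+1)/2+1$ and $\lfloor\mu\rfloor$.
The lower bound $\lfloor\mu\rfloor-k$ for a nonzero mode was conjectured in \cite{ManeStructure} and was derived in \cite{ManeProofs} from an unproved assumption.
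We prove it unconditionally.

Notation and the basic identities are collected in Sec.~\ref{sec:notation}, and three particular roots are estimated in Sec.~\ref{sec:ineq}.
The main theorem is proved in Sec.~\ref{sec:pmf} and the bound for the mode in Sec.~\ref{sec:mode}.
Sec.~\ref{sec:conc} is a summary.

\section{\label{sec:notation}Basic notation and definitions}
Put $K=k+1$ and $\kappa=kK/2$, so that $\mu=\kappa\lambda$.
We write $p_n=e^{k\lambda}f_k(n;\lambda)$, with $p_n=0$ for $n<0$, and $d_n=p_n-p_{n-1}$.
A prime denotes differentiation with respect to $\lambda$.
A \emph{mode} is a point of global maximum. A \emph{peak} is an integer $m\ge0$ with $p_{m-1}<p_m\ge p_{m+1}$, so that a flat top is counted once.
We set $\binom ab=0$ whenever $a<b$.

The generating function is $\sum_np_nz^n=\exp(\lambda(z+\dots+z^k))$.
Let $c_{j,n}$ be the coefficient of $z^n$ in $(z+\dots+z^k)^j$ and let $b_{j,n}=c_{j,n}-c_{j,n-1}$. Then
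\begin{equation}
p_n=\sum_jc_{j,n}\frac{\lambda^j}{j!}\,,\qquad d_n=\sum_jb_{j,n}\frac{\lambda^j}{j!}\,.
\end{equation}
We need four properties of these coefficients.
\begin{enumerate}
\item
The sequence $n\mapsto c_{j,n}$ is supported on $[j,jk]$, is symmetric about $jK/2$ and is unimodal (see, e.g., Sec.~5 in \cite{BM}). Hence
\begin{equation}
\label{eq:sign}
b_{j,n}\le0\ \text{ for } j\le j^*,\qquad b_{j,n}\ge0\ \text{ for } j\ge j^*,\qquad j^*=\frac{2n-1}{K}\,.
\end{equation}
\item
Since $c_{j,n}=\sum_{i=1}^kc_{j-1,n-i}$ for $j\ge1$, we have
\begin{equation}
\label{eq:shift}
b_{j,n}=c_{j-1,n-1}-c_{j-1,n-K}\,,\qquad p_n'=\sum_{i=1}^kp_{n-i}\,,\qquad d_n'=p_{n-1}-p_{n-K}\,.
\end{equation}
\item
Expanding $z^j(1-z^k)^j(1-z)^{-j}$ gives de Moivre's formula $c_{j,n}=\sum_i(-1)^i\binom ji\binom{n-1-ik}{j-1}$ for $j\ge1$ (cf.~Theorem 1 in \cite{KM}).
By symmetry, $b_{j,n}=-b_{j,jK+1-n}$. Thus for $j\ge2$,
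\begin{equation}
\label{eq:b}
\begin{split}
b_{j,n}&=\sum_{i\ge0}(-1)^i\binom ji\binom{n-2-ik}{j-2}\\
&=-\sum_{i\ge0}(-1)^i\binom ji\binom{jK-n-1-ik}{j-2}\,.
\end{split}
\end{equation}
\item
For $n\ge k+1$ define
\begin{equation}
\label{eq:param}
J=\Bigl\lceil\frac{n-1}{k}\Bigr\rceil,\qquad u=JK-n-1,\qquad x=\frac{n+1}{K},\qquad s=J-x=\frac uK\,.
\end{equation}
The lowest power of $\lambda$ in $d_n$ is $\lambda^J$, and its coefficient is negative.
Indeed $b_{1,k+1}=-1$, while for $n\ge k+2$ we have $J-2\le u\le J+k-3$, so that $b_{J,n}=-\binom u{J-2}$.
For $n\ge k+2$ we have $s>0$ unless $n=2k+1$.
\end{enumerate}
The symbols $j^*$, $J$, $u$, $x$ and $s$ always refer to the value of $n$ under discussion.

\begin{lemma}
\label{lem:root}
For $0\le l<n$, the function $\lambda^{-(l+n)/K}(p_n-p_l)$ is strictly increasing in $\lambda>0$.
For each $n\ge k+1$, the polynomial $d_n$ has exactly one positive root $\lambda_n$, and $d_n$ has the sign of $\lambda-\lambda_n$.
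\end{lemma}
\begin{proof}
This is the usual argument for Descartes' rule with one change of sign.
By symmetry and unimodality, $c_{j,n}-c_{j,l}$ is either zero or has the sign of $j-(l+n)/K$.
Hence every term of the stated function is nondecreasing, and the term $j=n$ is strictly increasing.
Now take $l=n-1\ge k$. The lowest coefficient of $d_n$ is negative and the highest is positive, which gives the second statement.
\end{proof}

Differentiation of the generating function in $z$ gives the recurrence \cite{Adelson}
\begin{equation}
\label{eq:rec}
np_n=\lambda\sum_{i=1}^kip_{n-i}\,.
\end{equation}
Following the idea of Sec.~5 in \cite{ManeProofs}, we use it to compare $n$ with the mean:
\begin{equation}
\label{eq:mean}
(\kappa\lambda-n)p_n=\lambda\sum_{i=1}^ki\,(d_n+d_{n-1}+\dots+d_{n-i+1})\,.
\end{equation}
Our principal tool is the next identity, which expresses $d_{n+1}$ in terms of the single polynomial $d_n$.

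\begin{lemma}
\label{lem:ode}
Let $n\ge k+2$, $n\ne2k+1$, and put $W=Kd_{n+1}-kd_n$. Then
\begin{equation}
\label{eq:W}
W(\lambda)=\lambda^x\int_0^\lambda t^{-x-1}(kt+2-x)\,d_n(t)\,dt=\sum_{j\ge J}T_j\psi_j\,,
\end{equation}
where
\begin{equation}
\label{eq:psi}
T_j=b_{j,n}\frac{\lambda^j}{j!}\,,\qquad\psi_j=\frac{k\lambda}{j-x+1}-\frac{x-2}{j-x}\,.
\end{equation}
\end{lemma}
\begin{proof}
Eqs.~\eqref{eq:rec} and \eqref{eq:shift} give $(n+1)p_{n+1}-np_n=\lambda(p_{n+1}'-kp_{n-k})$ and $p_{n-k}=p_n+p_n'-p_{n+1}'$. Elimination of $p_{n-k}$ yields
\[
(n+1)p_{n+1}-np_n=\lambda\,(Kp_{n+1}'-kp_n'-kp_n)\,.
\]
Subtract the same equation with $n-1$ in place of $n$, to obtain $(n+1)d_{n+1}-(n-1)d_n=\lambda(W'-kd_n)$.
Since $n+1=Kx$, this is
\[
\lambda W'-xW=(k\lambda+2-x)\,d_n\,.
\]
We have $W=O(\lambda^J)$ and $J>x$, so $\lambda^{-x}W\to0$ as $\lambda\to0$.
Integration gives the first form in eq.~\eqref{eq:W}, and termwise evaluation gives the second.
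\end{proof}

\section{\label{sec:ineq}Inequalities}
Decimal constants in the inequalities below have been rounded in the safe direction.

\subsection{Bounds for $\lambda_{k+2}$}
From eq.~\eqref{eq:b},
\begin{equation}
\label{eq:first}
d_{k+1}=-\lambda+\sum_{j\ge2}\binom{k-1}{j-2}\frac{\lambda^j}{j!}\,,\qquad
d_{k+2}=-\lambda^2+\sum_{j\ge2}\binom{k}{j-2}\frac{\lambda^j}{j!}\,.
\end{equation}
Hence $\lambda_{k+2}$ is the positive solution of
\begin{equation}
\label{eq:S}
S(\lambda):=\sum_{i=1}^k\binom ki\frac{\lambda^i}{(i+2)!}=\frac12\,.
\end{equation}

\begin{proposition}
\label{prop:k2}
For all $k\ge2$ we have $\lambda_{k+2}<\lambda_{k+1}$ and
\begin{equation}
\label{eq:k2}
\frac{9}{4k-1}<\lambda_{k+2}<\frac{9.05}{4k-1}<\frac3k\,.
\end{equation}
\end{proposition}
\begin{proof}
Put $h=1/(4k-1)\le1/7$ and $\lambda=4ah$. Then $S=\sum_{i\ge1}\alpha_iP_i$, where
\[
\alpha_i=\frac{a^i}{i!\,(i+2)!}\,,\qquad P_i=\prod_{l=0}^{i-1}\bigl(1-(4l-1)h\bigr)\,.
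\]
Every $P_i$ is nonnegative (it vanishes for $i>k$), and $P_i\le P_3$ for $i\ge3$. Explicitly,
\begin{align*}
P_1&=1+h\,,&P_3&=1-9h+11h^2+21h^3,\\
P_2&=1-2h-3h^2,&P_4&=1-20h+110h^2-100h^3-231h^4.
\end{align*}
For $a=9/4$ we have $\alpha_1=0.375$, $\alpha_2<0.1055$ and $\sum_{i\ge3}\alpha_i\le\alpha_3/(1-a/24)<0.0175$.
Since $21h^3\le3h^2$, it follows that $S<0.498+0.0065h<\frac12$.

For $a=9.05/4$, the numbers $\alpha_1,\dots,\alpha_4$ exceed $0.37708$, $0.10664$, $0.01608$ and $0.00151$ respectively.
Hence $S>0.5013-0.0112h+0.023h^2$. This quadratic decreases on $[0,\frac17]$ and exceeds $\frac12$ at $h=\frac17$.
Since $S$ increases with $\lambda$, eq.~\eqref{eq:k2} follows.

By eq.~\eqref{eq:first}, $d_{k+1}<d_{k+2}+\lambda^2-\lambda$.
For $k\ge3$ we have $\lambda_{k+2}<1$, so $d_{k+1}<0$ at $\lambda=\lambda_{k+2}$, i.e.~$\lambda_{k+2}<\lambda_{k+1}$.
For $k=2$ the roots are $\lambda_4=2\sqrt7-4<\lambda_3=(\sqrt{33}-3)/2$.
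\end{proof}

\begin{remark}
\label{rem:limit}
As $k\to\infty$, $S(a/k)$ converges to the strictly increasing function $\sum_{i\ge1}a^i/(i!\,(i+2)!)$.
Hence $k\lambda_{k+2}\to a_*$, where $a_*\simeq2.2575$ is the positive root of $I_2(2\sqrt a)=a$ and $I_2$ is the modified Bessel function.
This identifies the slope $0.44297\ldots$ fitted in Sec.~5 of \cite{ManeConvex} as $1/a_*$.
\end{remark}

\subsection{Lower bound for $\lambda_{2k+2}$}
\begin{proposition}
\label{prop:2k2}
For all $k\ge2$ we have $\lambda_{2k+2}>4/k$.
\end{proposition}
\begin{proof}
For $j\ge3$, $b_{j,2k+2}=\binom{2k}{j-2}-j\binom k{j-2}$. The values for $j=3,4,5,6$ are
\[
-k\,,\qquad k\,,\qquad\tfrac12k(k-1)(k+2)\,,\qquad\tfrac1{12}k(k-1)(5k^2-k-12)\,.
\]
Put $h=1/k$ and $\lambda=4h$.
For $i\ge5$ we have $b_{i+2,2k+2}\le\binom{2k}i\le(1-h)(1-2h)(2k)^i/i!$.
Also $\sum_{i\ge5}8^i/(i!\,(i+2)!)<0.066$, because the first term is below $0.055$ and the ratio of successive terms is at most $\frac16$. Therefore
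\begin{align*}
\frac{d_{2k+2}}{(1-h)\lambda^2}&\le-\frac23+\frac4{15}(1+2h)+\frac4{27}\Bigl(1-\frac h5-\frac{12h^2}5\Bigr)+0.066\,(1-2h)\\
&<-0.185+0.372h-0.355h^2<0\,.\qedhere
\end{align*}
\end{proof}

\subsection{Upper bound for $\lambda_{2k+1}$}
\begin{proposition}
\label{prop:2k1}
Let $k\ge7$. Then $\lambda_{2k+1}<11/(2k+1)$. Moreover $p_{2k}>p_k$ for all $\lambda\ge8.5/(2k+1)$.
\end{proposition}
\begin{proof}
For $j\ge2$, $b_{j,2k+1}=\binom{2k-1}{j-2}-j\binom{k-1}{j-2}$. This is nonnegative for $j\ge4$, by eq.~\eqref{eq:sign}.
Put $h=1/(2k+1)\le1/15$ and $F_j=(2h)^{j-2}b_{j,2k+1}$. Then $F_2=-1$, $F_3=-1+5h$, $F_4=6h(1-3h)$ and
\begin{align*}
F_5&=\tfrac12(1-3h)(1+4h-37h^2)\ge\tfrac12(1+h-49h^2)\,,\\
F_6&=\tfrac5{12}(1-3h)(1-5h)(1-25h^2)\ge\tfrac5{12}(1-8h-25h^2)\,,\\
F_7&=\tfrac5{24}(1-3h)(1-5h)(1-7.8h-10.6h^2+132.6h^3)\\
&\ge\tfrac5{24}(1-15.8h-10.6h^2)\,.
\end{align*}
At $\lambda=11h$ we obtain
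\[
\frac{d_{2k+1}}{\lambda^2}\ge\sum_{j=2}^7\frac{5.5^{j-2}F_j}{j!}>0.014+5.3h-73h^2>0\,.
\]
By eq.~\eqref{eq:shift}, $p_{2k}-p_k=d_{2k+1}'$. At $\lambda=8.5h$ we therefore obtain
\[
\frac{p_{2k}-p_k}{\lambda}\ge\sum_{j=2}^7\frac{4.25^{j-2}F_j}{(j-1)!}>0.008+14h-166h^2>0\,.
\]
Both claims now follow from Lemma \ref{lem:root}.
\end{proof}

\section{\label{sec:pmf}Probability mass function}
By Lemma \ref{lem:root}, the rises and falls of the pmf for $n\ge k$ are determined by the position of $\lambda$ among the roots $\lambda_n$.
We show that from $n=k+2$ onwards these roots form two increasing chains.

\begin{theorem}
\label{thm:main}
For every $k\ge2$,
\begin{equation}
\label{eq:chains}
\lambda_{k+2}<\lambda_{k+3}<\dots<\lambda_{2k+1}\qquad\text{and}\qquad\lambda_{2k+2}<\lambda_{2k+3}<\cdots,
\end{equation}
and $\lambda_{k+2}<\lambda_n$ for every $n\ge k+1$ other than $k+2$.
Consequently the following hold for every $\lambda>0$.
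\begin{enumerate}
\item[(a)] The pmf decreases strictly for all $n\ge k$ if and only if $p_{k+1}>p_{k+2}$, i.e.~if and only if $\lambda$ is less than the root $\lambda_{k+2}$ of eq.~\eqref{eq:S}.
\item[(b)] Let $m\ge k+1$. The pmf decreases strictly for all $n\ge m$ if and only if $p_m>p_{m+1}$ and, in the case $m\le2k$, also $p_{2k+1}>p_{2k+2}$.
\item[(c)] The sequences $p_{k+1},\dots,p_{2k+1}$ and $p_{2k+1},p_{2k+2},\dots$ are unimodal.
The pmf has at most four peaks: possibly $0$, possibly $k$, at most one in $[k+1,2k]$ and at most one in $[2k+1,\infty)$.
\end{enumerate}
\end{theorem}

The first chain follows at once from Lemma \ref{lem:ode}.
\begin{proposition}
\label{prop:chain1}
If $k+2\le n\le2k$, then $\lambda_n<\lambda_{n+1}$.
\end{proposition}
\begin{proof}
Here $x<2$, so the integrand in eq.~\eqref{eq:W} is negative for $0<t<\lambda_n$.
Hence $Kd_{n+1}(\lambda_n)=W(\lambda_n)<0$.
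\end{proof}

For $n\ge2k+2$ the factor $kt+2-x$ changes sign, and more work is needed.
We argue by induction on $n$, with the hypothesis
\begin{equation}
\label{eq:hyp}
\lambda_{2k+2}<\dots<\lambda_n\,,
\end{equation}
which is vacuous for $n=2k+2$.
The next lemma reduces the induction step to an inequality at one value of $\lambda$ of our choice. The lemma after it supplies an admissible value.

\begin{lemma}
\label{lem:test}
Let $n\ge2k+2$. Suppose that for some $\lambda\in[(x-2)/k,\lambda_n]$ and some $\gamma\ge0$,
\begin{equation}
\label{eq:G}
G:=\sum_{j\ge J}T_j(\gamma-\psi_j)>0\,.
\end{equation}
Then $\lambda_n<\lambda_{n+1}$.
\end{lemma}
\begin{proof}
We have $W(\lambda)=\gamma d_n(\lambda)-G<0$.
The integrand in eq.~\eqref{eq:W} is nonpositive for $\lambda\le t\le\lambda_n$.
Hence $Kd_{n+1}(\lambda_n)=W(\lambda_n)<0$.
\end{proof}

\begin{lemma}
\label{lem:mean}
Let $n\ge2k+2$ and assume eq.~\eqref{eq:hyp}. If $n\ge3k+1$ or $n>\kappa\lambda_{2k+1}$, then $\kappa\lambda_n>n$.
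\end{lemma}
\begin{proof}
Suppose not, and take $\lambda=n/\kappa\ge\lambda_n$. Then $d_n\ge0$.
Also $d_i>0$ for $n-k+1\le i<n$. For $i\ge2k+2$ this follows from eq.~\eqref{eq:hyp}.
An index $i\le2k+1$ occurs only if $n\le3k$, and then $\lambda>\lambda_{2k+1}\ge\lambda_i$ by Prop.~\ref{prop:chain1}.
Thus the right side of eq.~\eqref{eq:mean} is positive while the left side is zero, a contradiction.
\end{proof}

The terms $T_j$ change sign at $j^*$. We shall choose $\gamma$ so that $\gamma-\psi_j$ changes sign at about the same place.
Then at most two terms of $G$ are negative, and we compare them with their neighbors.

\begin{proposition}
\label{prop:J3}
Let $2k+2\le n\le3k+1$ and assume eq.~\eqref{eq:hyp}. Then $\lambda_n<\lambda_{n+1}$.
\end{proposition}
\begin{proof}
Here $J=3$, $1\le u\le k$, $x=3-s$ and $j^*=6-(2u+3)/K$. Write $a=k\lambda$, so that
\[
\psi_j=\frac a{j-2+s}-\frac{1-s}{j-3+s}\,.
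\]
We always take $a\ge4$. Then $a>x-2$, and $\psi_4>\psi_5>\dots>0$, because $a/(\sigma+1)-(1-s)/\sigma$ decreases to zero on $\sigma\ge1$.
By Prop.~\ref{prop:2k2} and eq.~\eqref{eq:hyp}, the value $a=4$ is admissible in Lemma \ref{lem:test}.
Put $\tau_j=6T_j/(K\lambda^3)$, so that
\[
\tau_3=-s\,,\qquad\tau_4=\frac{a\,b_{4,n}}{4kK}\,,\qquad\tau_5=\frac{a^2b_{5,n}}{20k^2K}\,,\qquad\tau_6=\frac{a^3b_{6,n}}{120k^3K}\,.
\]

\emph{Case 1: $s\ge\frac13$.} Take $a=4$.
If $u=k$, then $j^*<4$ and we take $\gamma=\psi_4$. The inequality $\psi_3>\psi_4$ reads $4s>(1-s)(s+2)$, which holds since $s\ge\frac23$.
If $u<k$, then $4<j^*<6$ and we take $\gamma=\psi_5$. The inequality $\psi_3>\psi_5$ reads $s^3+7s^2+7s>3$, which holds since $s\ge\frac13$.
In both situations the first term of $G$ is positive and the others are nonnegative.

In the remaining cases $K\ge3u+1$. The second form of eq.~\eqref{eq:b} gives $-2b_{4,n}=kK+u(2K-3u-5)\ge kK$.
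Also $K\ge2u+3$, i.e.~$j^*\ge5$, unless $(u,K)=(1,4)$. Hence
\begin{equation}
\label{eq:tau45}
-\tau_4\ge a/8\,,\qquad\text{and}\qquad\tau_5\le0\ \text{ unless }(u,K)=(1,4)\,.
\end{equation}

\emph{Case 2: $\frac14<s<\frac13$.} Take $a=4$ and $\gamma=\frac34$. Then
\[
\psi_4>\tfrac{12}7-\tfrac35>1.1\,,\qquad\psi_5>\tfrac65-\tfrac13>\gamma\,,\qquad\psi_6<\tfrac{16}{17}-\tfrac15<\gamma\,.
\]
So the terms of $G$ with $j\ge5$ are nonnegative, and
\[
\frac{6G}{K\lambda^3}\ge\Bigl(\frac{4s}{1+s}-1+\frac s4\Bigr)+\frac12(1.1-0.75)>-0.1375+0.175>0\,.
\]

\emph{Case 3: $s\le\frac14$.} We first check that Lemma \ref{lem:mean} applies. If $u=1$, then $n=3k+1$.
If $u\ge2$, then $k\ge7$, and Prop.~\ref{prop:2k1} together with $8\kappa<(2k+1)^2$ gives
$\kappa\lambda_{2k+1}<\frac{11}8(2k+1)<\frac{11}4K-1\le n$.
Hence $k\lambda_n>2n/K\ge6-4s$, and we may take $a=6(1-s)$. We choose $\gamma=0.95(1-s)$.

Now $\psi_j=(1-s)\chi_j$, where $\chi_j=6/(j-2+s)-1/(j-3+s)$. For $j\ge4$ this decreases in both $j$ and $s$, so
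\[
\chi_4>1.86\,,\qquad\chi_5>1.4\,,\qquad\chi_6<\tfrac76\,,\qquad\chi_j<0.95\quad(j\ge7)\,.
\]
It therefore suffices to prove $G_3+G_4+G_5+G_6>0$, where $G_j=\tau_j(0.95-\chi_j)$.
\begin{enumerate}
\item
We have $G_3=6s/(1+s)-1-0.95s\ge-1+5.05s-6s^2$.
\item
By eq.~\eqref{eq:tau45}, $G_4\ge0.68(1-s)$.
\item
By eq.~\eqref{eq:b}, $-b_{5,n}=\binom{u+2K}3-5\binom{u+K+1}3+10\binom{u+2}3$. Expansion gives
\begin{multline*}
-6b_{5,n}-3k^2(K-5u)\\
=(12u-6)K^2-(9u^2+42u-6)K+6u^3+27u^2+42u\,.
\end{multline*}
The right side is nonnegative if $K\ge5u$. Indeed for $u=1$ it equals $3(2K-5)(K-5)$, and for $u\ge2$ we have $5u(12u-6)\ge9u^2+42u$.
Thus for $s\le\frac15$ we have $-\tau_5\ge0.9(1-s)^2(1-5s)$, and so $G_5\ge0.405(1-2s)(1-5s)$.
For $\frac15<s\le\frac14$ the last expression is negative, so the bound persists by eq.~\eqref{eq:tau45}, except when $(u,K)=(1,4)$.
In that case $\tau_5=27/160$ and $\chi_5<1.41$, so $G_5>-0.08$. In every case, therefore,
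\[
G_5\ge0.405(1-2s)(1-5s)-0.03\,.
\]
\item
By eq.~\eqref{eq:shift} and symmetry, $b_{6,n}=c_{5,3K-2-u}-c_{5,3K+1+u}$.
This is a sum of $2u+3\le5u$ numbers of the form $-b_{5,i}$.
By eq.~\eqref{eq:shift} again, each is at most $\max_ic_{4,i}=c_{4,2K}=(2k^3+k)/3\le\frac34k^3$.
Hence $0\le\tau_6\le6.75s(1-s)^3\le6.75s(1-2s)$, and $G_6\ge-1.5s(1-2s)$.
\end{enumerate}
The four lower bounds add up to $0.055+0.035s+1.05s^2>0$.
\end{proof}

\begin{proposition}
\label{prop:J4}
Let $n\ge3k+2$ and assume eq.~\eqref{eq:hyp}. Then $\lambda_n<\lambda_{n+1}$.
\end{proposition}
\begin{proof}
Here $J\ge4$. By Lemma \ref{lem:mean} we may take $\lambda=n/\kappa$, for which $k\lambda=2n/K>x-2$.
Put $\sigma=j^*-x=(n-2)/K$, $N=n-1\le Jk$, and
\[
\beta=\frac{(x-2)(\sigma+1)}{k\lambda\sigma}=\frac{N^2-kN-2k^2}{2(N^2-1)}<\frac12\,.
\]
If $J=4$, then $\beta\le\frac13$, because this is equivalent to $N(N-3k)\le6k^2-2$.
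If $J=5$, then $\beta\le\frac38$, because this is equivalent to $N(N-4k)\le8k^2-3$.

Let $\gamma$ be the value of $\psi_j$ at the real argument $j=j^*$, namely $\gamma=k\lambda(1-\beta)/(\sigma+1)>0$. Then
\[
G=\frac{k\lambda}{\sigma+1}\sum_{j\ge J}T_j\,(j-j^*)\,\omega_j\,,\qquad\omega_j=\frac1{j-x+1}-\frac\beta{j-x}\,.
\]
By eq.~\eqref{eq:sign}, $T_j(j-j^*)\ge0$, with strict inequality for $j=n$. Since $\beta<\frac12$, we have $\omega_j>0$ for $j\ge J+1$.
So $G>0$ if $\omega_J\ge0$.

Suppose that $\omega_J<0$, i.e.~$s<\beta/(1-\beta)$. Put $y=k/u$.
Then $s<1$, so $y\ge1$. If $J=4$, then $s<\frac12$, so $y\ge2$.
It suffices to show that the second term of $G$ outweighs the first, i.e.~that $\rho>\Omega$, where
\[
\rho=\frac{T_{J+1}\,(j^*-J-1)}{T_J\,(j^*-J)}\,,\qquad
\Omega=\frac{-\omega_J}{\omega_{J+1}}=\frac{(\beta-(1-\beta)s)(s+2)}{s\,(1-2\beta+(1-\beta)s)}\,.
\]

To bound $\rho$, let $P=\binom{u+k}{J-2}\big/\binom u{J-2}$. Then $P\ge(1+y)^{J-2}\ge J+1$.
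By eq.~\eqref{eq:b}, $-b_{J+1,n}=\binom{u+K}{J-1}-(J+1)\binom{u+1}{J-1}$, so
\[
\frac{b_{J+1,n}}{b_{J,n}}=\frac{(u+k+1)P-(J+1)(u+1)}{J-1}\ge u\,\frac{(1+y)^{J-1}-(J+1)}{J-1}\,.
\]
Next, $n=JK-u-1\ge(J-1)K$, so $k\lambda/(J+1)\ge2(J-1)/(J+1)\ge\frac65$.
Finally $j^*-J=J-(2u+3)/K\ge\frac52$, where we use $4\le2u\le k$ if $J=4$ and $u\le k$ if $J\ge5$.
Thus $(j^*-J-1)/(j^*-J)\ge\frac35$, and altogether
\begin{equation}
\label{eq:rho}
\rho\ge\frac{18}{25}\cdot\frac{(1+y)^{J-1}-(J+1)}{(J-1)\,y}\,.
\end{equation}
The right side increases with $J$, because $(q^i-2)/i$ increases with the integer $i\ge1$ when $q\ge2$.

The quantity $\Omega$ increases with $\beta$, and $1/s=y+1/u\le y+1/(J-2)$. With the bounds for $\beta$ and eq.~\eqref{eq:rho}, this gives
\begin{align*}
J=4:&\qquad\Omega\le\frac2s-4\le2y-3<\frac6{25}(y^2+3y)\le\rho\,,\\
J=5:&\qquad\Omega\le\frac3s-5\le3y-4<\frac9{10}(y^2+y)\le\rho\,,\\
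J\ge6:&\qquad\Omega\le\Bigl(\frac1s-1\Bigr)\Bigl(\frac2s+1\Bigr)<2y^2<\frac{288}{125}\,y^2\le\rho\,.
\end{align*}
Hence $G>0$, and Lemma \ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first chain in eq.~\eqref{eq:chains} is Prop.~\ref{prop:chain1}. The second follows by induction from Props.~\ref{prop:J3} and \ref{prop:J4}.
By Props.~\ref{prop:k2} and \ref{prop:2k2}, $\lambda_{k+2}<\lambda_{k+1}$ and $\lambda_{k+2}<3/k<\lambda_{2k+2}$. So $\lambda_{k+2}$ is the smallest root.

For $m\ge k$, the pmf decreases strictly for all $n\ge m$ if and only if $\lambda<\lambda_n$ for all $n>m$. This proves (a) and (b).
Along either chain, once $d_n\le0$, all later differences in that chain are negative.
This gives the unimodality, and it shows that each of the two intervals in (c) contains at most one peak.
There is no peak in $[1,k-1]$, because $p_1<\dots<p_k$ \cite{KP}.
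\end{proof}

\begin{corollary}
For every $k\ge2$, the pmf decreases strictly for all $n\ge k$ if $\lambda\le9/(4k-1)$, and it fails to do so if $\lambda\ge9.05/(4k-1)$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main}(a) with Prop.~\ref{prop:k2}.
\end{proof}

\begin{remark}
For all large $k$ the number four is attained, and the two chains cannot be joined into one.
Take $\lambda=5/k$ and let $k\to\infty$. By eq.~\eqref{eq:b} and dominated convergence,
\[
\frac{d_{2k+1}}{\lambda^2}\to\Sigma-\frac12\,,\qquad\frac{d_{2k+2}}{\lambda^2}\to\Sigma\,,\qquad
\Sigma=\sum_{i\ge1}\frac{(2^i-i-2)\,5^i}{i!\,(i+2)!}=0.214\ldots
\]
Also $d_1=\lambda-1$, $d_{k+1}/\lambda\to-1$ and $\lambda>\lambda_{k+2}$.
For large $k$ the differences $d_1,d_k,d_{k+1},d_{k+2},d_{2k+1},d_{2k+2}$ therefore have the signs $-,+,-,+,-,+$.
Since $p_n\to0$ as $n\to\infty$, there are four peaks. A numerical example with $k=50$ is displayed in \cite{ManeStructure}.
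\end{remark}

\section{\label{sec:mode}Mode}
The conditional argument in Sec.~5 of \cite{ManeProofs} assumes that the pmf does not increase during the $k$ steps which follow the mode.
Theorem \ref{thm:main} justifies this assumption for a mode which is at least $2k+1$.
For smaller modes it can fail, and we use direct estimates instead.

\begin{proposition}
\label{prop:upper}
For all $k\ge2$ and $n\ge k+2$ we have $\kappa\lambda_n<n+k-1$.
\end{proposition}
\begin{proof}
Let $n\ge2k+2$ and $\lambda=\lambda_n$. By Theorem \ref{thm:main}, $d_n=0$ and $d_{n+1},\dots,d_{n+k-1}<0$.
Eq.~\eqref{eq:mean}, with $n+k-1$ in place of $n$, gives the claim.
For $n=k+2$, Prop.~\ref{prop:k2} gives $\kappa\lambda_{k+2}<3K/2<2k+1$.

It remains to treat $k+3\le n\le2k+1$. Put $i=n-k-2\ge1$, $r=2k+1-n\ge0$ and $\ell=2K+r=2i+3r+4$.
Then $(n+k-1)\ell=12\kappa+r(i-1)\ge12\kappa$, so it suffices to prove $d_n>0$ at $\lambda=12/\ell$.
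We have $b_{j,n}=\binom{2i+r+1}{j-2}-j\binom i{j-2}$, which is nonnegative for $j\ge4$.
Keeping the terms $j\le6$ gives $10\ell^4d_n/\lambda^2\ge A\ell+288\,b_{6,n}$, where
\begin{align*}
A&=-5\ell^3+20\,b_{3,n}\ell^2+60\,b_{4,n}\ell+144\,b_{5,n}\\
&=-48i^3+188i^2r+354ir^2+159r^3+240i^2+440ir+330r^2-48i+176r\\
&\ge i^2(192-48i+188r)\,.
\end{align*}
Both $(192-48i+188r)(2i+3r+4)$ and $b_{6,n}$ are nondecreasing in $r\ge0$. Setting $r=0$ in them, we obtain
\begin{align*}
A\ell+288\,b_{6,n}&\ge i^2(192-48i)(2i+4)+120\,i(i-1)^2(i+4)\\
&=24\,i\,(i^3+18i^2-3i+20)>0\,.\qedhere
\end{align*}
\end{proof}

\begin{corollary}
\label{cor:mean}
For all $k\ge2$ and $\lambda>0$, we have $p_n<p_{n+1}$ if $k+1\le n\le\mu-k$, and $p_n>p_{n+1}$ if $n\ge\max\{3k,\mu-1\}$.
\end{corollary}
\begin{proof}
In the first case $\kappa\lambda_{n+1}<n+k\le\mu$, by Prop.~\ref{prop:upper}.
In the second case $\kappa\lambda_{n+1}>n+1\ge\mu$, by Lemma \ref{lem:mean} and Theorem \ref{thm:main}.
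\end{proof}

\begin{proposition}
\label{prop:modek}
If $k\ge2$ and the point $n=k$ is a mode, then $k\le20$ and $\mu<2k+1$.
\end{proposition}
\begin{proof}
Put $h=1/(2k+1)$, and first let $k\ge21$, so that $h\le1/43$.
If $\lambda\ge8.5h$, then $p_{2k}>p_k$ by Prop.~\ref{prop:2k1}. If $\lambda\le8.5h$, then
\begin{align*}
p_k=\sum_{j\ge1}\binom{k-1}{j-1}\frac{\lambda^j}{j!}
&\le2h\Bigl(4.25+(1-3h)\sum_{j\ge2}\frac{4.25^j}{j!\,(j-1)!}\Bigr)\\
&<2h\bigl(4.25+18.3(1-3h)\bigr)<1=p_0\,.
\end{align*}
So $k$ is never a mode.

Now let $k\le20$ and $\mu\ge2k+1$, which implies $\lambda>8h$.
By Lemma \ref{lem:root}, it suffices to find $n>k$ such that $p_n>p_k$ at $\lambda=8h$. For $k<n\le2k$ put
\[
g_j=c_{j,n}-c_{j,k}=\binom{n-1}{j-1}-j\binom{n-k-1}{j-1}-\binom{k-1}{j-1}\,.
\]
For $j\ge3$ we have $jK\ge n+k$, so $g_j\ge0$. It is therefore enough to show that
\[
Q=9(2k+1)^4\sum_{j=1}^5g_j\,\frac{(8h)^{j-1}}{j!}>0\,.
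\]
For $2\le k\le8$ take $n=2k$. Expansion gives
\[
Q=112k^2(k-2)(8-k)+16k(7k^2-37k+125)+(500k-993)\,.
\]
For $9\le k\le20$ take $n=2k-5$. Expansion gives
\[
Q=16k(7k-36)(k-9)(20-k)+(2080k^2+1180k-126573)\,.
\]
In each formula, every summand is nonnegative on the stated range and the last one is positive.
\end{proof}

\begin{theorem}
\label{thm:mode}
For all $k\ge2$ and $\lambda>0$, every nonzero mode $m$ satisfies
\begin{equation}
\label{eq:mode}
m\ge\lfloor\kappa\lambda\rfloor-k\,.
\end{equation}
If in addition $m\ne k$, then $m>\kappa\lambda-k$.
\end{theorem}
\begin{proof}
Since $p_1<\dots<p_k$, we have $m\ge k$.
If $m\ge k+1$, then $p_m\ge p_{m+1}$ and Corollary \ref{cor:mean} give $m>\mu-k$.
If $m=k$, then Prop.~\ref{prop:modek} gives $\lfloor\mu\rfloor\le2k$.
\end{proof}

\begin{remark}
Equality holds in eq.~\eqref{eq:mode} for $k=2$ and $\lambda=4/3$, where the mode is $2$ and the mean is $4$ \cite{ManeStructure,ManeProofs}.
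The same example shows that the condition $m\ne k$ is needed for the strict inequality.
\end{remark}

\section{\label{sec:conc}Conclusion}
For every $k\ge2$ and $n\ge k+2$, the values of $\lambda$ at which $p_n=p_{n-1}$ increase with $n$, except possibly between $n=2k+1$ and $n=2k+2$.
This ordering, proved in Sec.~\ref{sec:pmf}, gives the exact range of $\lambda$ for which the pmf decreases for all $n\ge k$. Its endpoint is asymptotic to $a_*/k$, with $a_*\simeq2.2575$.
The ordering also limits the pmf to four peaks for every $\lambda>0$.
In Sec.~\ref{sec:mode} it led to the bound $\lfloor\mu\rfloor-k$ for a nonzero mode.
We have not decided whether three points can be modes simultaneously, a question discussed in \cite{ManeStructure}.

\begin{thebibliography}{99}
\bibitem{Adelson}
R.M.~Adelson, ``Compound Poisson Distributions''
{\it Operational Research Quarterly {\bf 17}, 73--75 (1966).}
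\bibitem{KP}
Y.~Kwon and A.N.~Philippou, ``The Modes of the Poisson Distribution of Order 3 and 4''
{\it Entropy {\bf 25}, 699 (2023).}
\bibitem{Hansen}
B.G.~Hansen, ``On log-concave and log-convex infinitely divisible sequences and densities''
{\it Annals of Probability {\bf 16}, 1832--1839 (1988).}
\bibitem{ManeStructure}
S.R.~Mane, ``Structure of the probability mass function of the Poisson distribution of order $k$''
{\it arXiv:2309.13493 [math.PR] (2023).}
\bibitem{ManeProofs}
S.R.~Mane, ``Analytical proofs for the properties of the probability mass function of the Poisson distribution of order $k$''
{\it arXiv:2310.00827 [math.PR] (2023).}
\bibitem{ManeConvex}
S.R.~Mane, ``Convexity and monotonicity of the probability mass function of the Poisson distribution of order $k$''
{\it arXiv:2310.05671 [math.PR] (2023).}
\bibitem{GPS}
C.~Georghiou, A.N.~Philippou and A.~Saghafi, ``On the Modes of the Poisson Distribution of Order $k$''
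{\it Fibonacci Quarterly {\bf 51}, 44--48 (2013).}
\bibitem{BM}
H.~Belbachir and J.R.G.~Mendon\c{c}a, ``Bounded compositions and products of chains, or bi(s)nomials everywhere from de Moivre's formula to spin multiplicities and constant-sum codes''
{\it arXiv:2610.31865 (2026).}
\bibitem{KM}
K.Y.~Kostadinova and L.D.~Minkova, ``On the Poisson process of order $k$''
{\it Pliska Stud. Math. Bulgar. {\bf 22}, 117--128 (2013).}
\end{thebibliography}
\end{document}
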